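# Estimating the class prior before the posterior can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the class prior from noisy positive and unlabeled data in high dimensions. When the classes are separated but otherwise arbitrary Gaussians on $\mathbb R^d$ and both samples have size $n$, the rate is $\min\{1,\,n^{-1/2}+d^2n^{-3/2}\}$. The class prior thus requires $\Theta(d^{4/3})$ examples, whereas the posterior requires $\Theta(d^2)$. Between these sizes the prior can be estimated consistently although, in the worst case, every learned score ranks the classes at chance level. The usual strategy of reading the prior off a trained classifier is therefore polynomially suboptimal. We also find the cost of label noise. Until the unlabeled sample has size of order $d^2$, it can replace labeled examples when the positives are clean, but not when they may be noisy. The same rates hold, with $d$ in place of $d^2$, in a nonparametric model with two conditionally independent views. The optimal estimators are explicit and run in polynomial time.

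## 1 Introduction

In many scientific and commercial problems the available data are a set of examples reported as positive, some of them wrongly, and a larger set with no labels. Two quantities are then of interest. The class prior is the fraction of positives in the unlabeled population, and the posterior is the probability that a given example is positive. The prior is often the final goal, as when one asks what fraction of proteins are enzymes.

In high dimensions the prevailing approach obtains the first quantity through the second. A classifier is trained to separate labeled from unlabeled examples, and the prior is estimated from its scores (Elkan and Noto, 2008; Jain et al., 2016b; Lin and Long, 2018; Garg et al., 2021). Jain, White and Radivojac (2016a) justified this for noisy positives. They proved that any score that ranks inputs as the optimal classifier does preserves the class prior, and they applied a nonparametric estimator (AlphaMax-N) and a two-sample Gaussian mixture (MSGMM) to the scores.

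Their theorem takes the ranking as given. In practice it is learned from the same limited data, which leaves three questions. How many examples does the class prior require in dimension $d$? Is anything lost by learning a good ranking first? What does noise in the positives cost?

We answer these questions for the Gaussian model of Jain et al. (2016a), with all means and covariances unknown, and for a nonparametric two-view model. Put $D=d^2$ in the first model and $D=d$ in the second. Suppose there are $n$ labeled and $N\ge n$ unlabeled examples, where $N$ is at most a constant multiple of $n$ or a small multiple of $D$. We prove that the minimax error, when it is below a constant, is of order
$$
\frac1{\sqrt n}+\frac{D}{n\sqrt N}\quad\text{for clean positives},\qquad\quad \frac1{\sqrt n}+\frac{D}{n^{3/2}}\quad\text{for noisy positives}.
$$
We also prove that no useful ranking can be learned from $o(D)$ examples, even when the Bayes error is below one percent. Table 1 lists the consequences. The lower bound on the rate is proved by comparing Gaussian observations with a sparse random graph.

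**Table 1.** Order of the number of labeled examples that is necessary and sufficient for a small constant error in the Gaussian model.

| Target | $N=n$ | $N=d^{\,\kappa}$, $\ 4/3<\kappa<2$ |
|---|---|---|
| Class prior, clean positives | $d^{4/3}$ | $d^{\,2-\kappa/2}$ |
| Class prior, noisy positives | $d^{4/3}$ | $d^{4/3}$ |
| Posterior | $d^2$ | impossible for all $n\le N$ |

## 2 Problem formulation

Let $\mu_1$ and $\mu_0$ be the distributions of positives and negatives on $\mathbb R^d$, $d\ge2$. We observe independent i.i.d. samples $U$ and $L$, of sizes $N\ge n\ge1$, from
$$
\mu=\alpha\mu_1+(1-\alpha)\mu_0\qquad\text{and}\qquad \nu=\beta\mu_1+(1-\beta)\mu_0,
$$
respectively. We fix a known $c\in(0,1)$, assume $\beta-\alpha\ge c$, and consider two models.

**Gaussian model** ($D=d^2$). Here $\mu_y=\mathcal N(m_y,\Sigma_y)$ with $\Sigma_y\succ0$, and $\mathrm{TV}(\mu_0,\mu_1)\ge c$. No bounds on norms or condition numbers are assumed.

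**Two-view model** ($D=d$). Write $X=(X',X'')$, where $X'$ holds the first $\lfloor d/2\rfloor$ coordinates. Under each $\mu_y$ the two views are independent and have covariance at most $I$. In each view the class means are at distance at least $c$. The distributions are otherwise arbitrary.

In the *clean* problem it is known that $\beta=1$, and in the *noisy* problem $\beta$ is unknown. We set $n_*=N$ in the clean problem and $n_*=n$ in the noisy one. The minimax risk is
$$
\mathcal R=\inf_{\hat\alpha}\ \sup_{\alpha,\beta,\mu_0,\mu_1}\mathbb E|\hat\alpha-\alpha|.
$$

The components are *mutually irreducible* if neither is a mixture containing the other (Scott et al., 2013). In that case $\alpha$ equals the canonical prior $\alpha^*$ of Jain et al. (2016a). Our upper bounds do not need irreducibility, and our lower bounds use only irreducible pairs. All results therefore also hold for estimating $\alpha^*$ over the irreducible pairs of each model.

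We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor. Unless stated otherwise, the constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $c$.

## 3 Identifiability

Both components lie on the line of signed measures $P_t=(1-t)\mu+t\nu$. Specifically, $\mu_y=P_{t_y}$, where
$$
t_0=\frac{-\alpha}{\beta-\alpha}\in[-1/c,0],\qquad t_1=\frac{1-\alpha}{\beta-\alpha}\in[1,1/c].
$$
Conversely,
$$
\alpha=\frac{-t_0}{t_1-t_0},\qquad \beta=\frac{1-t_0}{t_1-t_0}.\tag{1}
$$
It is thus enough to locate two points on a line, which we do with scalar equations. Let $u_t$ and $M_t$ be the mean and second moment matrix of $P_t$, and put $g=u_1-u_0$ and $H=M_1-M_0$. Covariances and cumulants of $P_t$ are defined by the usual polynomials in its moments.

In the two-view model, let $\Phi(t)$ be the covariance of $g'\cdot X'$ and $g''\cdot X''$ under $P_t$. If $V_U$ and $V_L$ are its values under $\mu$ and $\nu$, then
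$$
\Phi(t)=(1-t)V_U+tV_L+t(1-t)\|g'\|^2\|g''\|^2.\tag{2}
$$

In the Gaussian model, let $V_U$ and $V_L$ be the variances of $X^\top HX$ under $\mu$ and $\nu$. If $P_t$ is Gaussian, the variance of $X^\top HX$ under $P_t$ equals
$$
T(t)=2\operatorname{tr}(HM_tHM_t)-2(u_t^\top Hu_t)^2 .
$$
Let $\Phi(t)$ be the actual variance minus this value:
$$
\Phi(t)=(1-t)V_U+tV_L+t(1-t)\|H\|^4-T(t).\tag{3}
$$
For a unit vector $w$, let $k_3(t)$ and $k_4(t)$ be the third and fourth cumulants of $w\cdot X$ under $P_t$. Define
$$
R_w(t)=|\Phi(t)|+|k_3(t)|+|k_4(t)|,\qquad \Lambda=1+\|H\|.
$$
Call $(\mu,\nu)$ *standardized* if the mean of $P_{1/2}$ has norm at most $1$ and its covariance lies between $I/2$ and $2I$.

**Lemma 1 (Stable identifiability).**

1. *In the two-view model, $\Phi(t)=\|g'\|^2\|g''\|^2(t-t_0)(t_1-t)$.*
2. *In the Gaussian model, $R_w(t_0)=R_w(t_1)=0$ for every $w$. Moreover, there is $\delta_0>0$, depending only on $c$, with the following property. If $(\mu,\nu)$ is standardized, $\|\hat g-g\|\le\delta_0$ and $\hat g=\|\hat g\|w$, then*
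$$
R_w(t)\gtrsim\Lambda^4\,|t-t_0|\,|t-t_1|\qquad\text{for }|t|\le1/c .
$$

All proofs are given in the Appendix. The function $\Phi$ locates the components when they differ mainly in covariance, and the two cumulants locate them otherwise.

## 4 Univariate transformation

For an irreducible pair, the class prior is determined by
$$
\alpha^+=\inf_B\frac{\mu(B)}{\nu(B)}=\frac{\alpha}{\beta},\qquad \beta^+=\inf_B\frac{\nu(B)}{\mu(B)}=\frac{1-\beta}{1-\alpha}
$$
(Scott et al., 2013; Jain et al., 2016a). Both are at most $1-c$. Nonparametric methods based on a transform look for these ratios among the bins or level sets of a learned score $\tau$. We show that this cannot succeed with far fewer than $D$ examples.

The hard instances are built from a distribution $G_\theta$ on $\mathbb R^p\times\mathbb R^p$, where $\|\theta\|\le1/4$:
$$
\begin{aligned}
&\text{two-view model:}&& \theta\in\mathbb R^p,&& G_\theta=\mathcal N\big((\theta,\theta),I\big);\\
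&\text{Gaussian model:}&& \theta\in\mathbb R^{p\times p},&& G_\theta=\mathcal N\Big(0,\begin{pmatrix}I&\theta\\ \theta^\top&I\end{pmatrix}\Big).
\end{aligned}
$$
Let $\ell$ be a large integer depending only on $c$, and let $p=\lfloor d/(2\ell)\rfloor$. Define $\Gamma_\theta$ on $\mathbb R^d$ by taking $\ell$ independent draws from $G_\theta$ and placing their first halves in $X'$ and their second halves in $X''$. Any remaining coordinates are independent standard normals. We regard $\theta$ as a vector in $\mathbb R^{D_0}$, where $D_0$ is $p$ or $p^2$. For $d\ge4\ell$ we have $D_0\asymp D$.

Let $\mathrm{AUC}(\tau)$ be the probability that $\tau$ ranks a random positive above a random negative, with ties counted as one half.

**Theorem 1 (Limits of learned transforms).** *Consider either model with $d\ge4\ell$, and fix $\alpha,\beta$. Suppose a procedure sees $U$, $L$ and the true class of every example, and returns a score $\tau$ and at most $e^N$ measurable sets. Then the model contains a mutually irreducible pair with $\mathrm{TV}(\mu_0,\mu_1)\ge0.99$ for which, with probability at least $0.99$,*

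1. $|\mathrm{AUC}(\tau)-\tfrac12|\le C\sqrt{N/D}$;
2. *every returned set $B$ with $\mu(B)>0$ satisfies*
$$
\Big|\log\frac{\nu(B)}{\mu(B)}\Big|\le C\sqrt{N/D}\ \log\frac e{\mu(B)} .
$$

The sets may be the bins of a histogram of $\tau$, or its level sets at all observed scores. If $N=o(D/\log^2D)$, then $\nu(B)/\mu(B)\to1$ uniformly over those of mass at least $1/D$. These sets suggest $\alpha^+=\beta^+=1$ even if their masses are known exactly. The theorem does not rule out other uses of weak scores, and the estimators below work with the covariance of two of them.

## 5 Algorithms

Both algorithms estimate the functions of Section 3, using independent blocks of data for the factors of each product. For functions $q_1,q_2$ and a block of examples, the *paired covariance* is the average of
$$
\tfrac12\big(q_1(X)-q_1(\tilde X)\big)\big(q_2(X)-q_2(\tilde X)\big)
$$
over disjoint pairs $(X,\tilde X)$ from the block.

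**Parametric approach.** Split each of $U$ and $L$ into six equal blocks, numbered $0,\dots,5$.

1. Use fair coins to draw $\lfloor n/6\rfloor$ independent points of $P_{1/2}$ from the two blocks numbered $0$. Center and whiten all remaining data with the empirical mean and covariance of these points.
2. For $b=1,\dots,4$, let $\hat u^b_t$ and $\hat M^b_t$ be the moments of $(1-t)\hat\mu_b+t\hat\nu_b$, where $\hat\mu_b,\hat\nu_b$ are the empirical measures of blocks $b$. Put $\hat H_b=\hat M_1^b-\hat M_0^b$ and
$$
\hat T(t)=2\operatorname{tr}(\hat H_1\hat M^3_t\hat H_2\hat M^4_t)-2\big((\hat u^3_t)^\top\hat H_1\hat u^4_t\big)^2 .
$$
3. Let $\hat V_U,\hat V_L$ be the paired covariances of $x^\top\hat H_1x$ and $x^\top\hat H_2x$ on blocks $5$. In the clean problem use $\hat V_L=\hat T(1)$ instead. Put
$$
\hat\Phi(t)=(1-t)\hat V_U+t\hat V_L+t(1-t)\langle\hat H_1,\hat H_2\rangle^2-\hat T(t).
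$$
4. Let $w$ be the direction of $\hat g=\hat u^1_1-\hat u^1_0$. Let $\hat k_3(t),\hat k_4(t)$ be the cumulants of $w\cdot X$ under $(1-t)\hat\mu_5+t\hat\nu_5$, and put $\hat R=|\hat\Phi|+|\hat k_3|+|\hat k_4|$.
5. Let $\hat t_0$ and $\hat t_1$ minimize $\hat R$ on $[-1/c,0]$ and $[1,1/c]$. Obtain $\hat\alpha,\hat\beta$ from Equation 1.

**Nonparametric approach.** Split each sample into three blocks. For $b=1,2$, let $\hat g_b$ be the labeled mean minus the unlabeled mean in blocks $b$. Let $\hat V_U,\hat V_L$ be the paired covariances of $\hat g_1'\cdot x'$ and $\hat g_2''\cdot x''$ on the third blocks. In the clean problem use $\hat V_L=0$ instead. Apply Step 5 to $\hat R=|\hat\Phi|$, where
$$
\hat\Phi(t)=(1-t)\hat V_U+t\hat V_L+t(1-t)(\hat g_1'\cdot\hat g_2')(\hat g_1''\cdot\hat g_2'').
$$

The algorithms take $O(Nd^2+d^3)$ and $O(Nd)$ arithmetic operations, plus the minimization of a univariate piecewise polynomial of degree at most four. If the samples are too small for a step to be carried out, they return $(\hat t_0,\hat t_1)=(0,1)$.

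**Theorem 2 (Estimation error).** *In each model, for all $d\ge2$ and $N\ge n\ge1$, the corresponding algorithm satisfies*
$$
\mathbb E|\hat t_0-t_0|+\mathbb E|\hat t_1-t_1|\ \lesssim\ \frac1{\sqrt n}+\frac{\sqrt D}{n}+\frac{D}{n\sqrt{n_*}} .
$$
*The same bound holds for $\mathbb E|\hat\alpha-\alpha|+\mathbb E|\hat\beta-\beta|$.*

## 6 Optimality

For the lower bound we replace each Gaussian observation by a few noisy queries to the hidden parameter. Consider two channels with input $z\in[-\frac12,\frac12]^{D_0}$.

- The *Gaussian channel* $\mathsf G$ outputs a draw from $G_\theta$ with $\theta=z/(60\sqrt{D_0})$.
- The *query channel* $\mathsf Q$ draws $k\ge0$ with probability $0.9\cdot10^{-k}$, and then independent uniform coordinates $j_1,\dots,j_k$. It outputs these coordinates together with independent signs whose means are $z_{j_1},\dots,z_{j_k}$.

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

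**Lemma 2 (Channel comparison).** *Let $\pi,\pi'$ be finitely supported joint laws of any finite number of inputs. Let $\pi\mathsf G$ and $\pi\mathsf Q$ be the output laws when each input passes through its own copy of the channel. Then*
$$
\mathrm{TV}(\pi\mathsf G,\pi'\mathsf G)\le\mathrm{Hel}(\pi\mathsf Q,\pi'\mathsf Q).
$$

The queries form a sparse random graph, so the right side can be bounded by counting paths. This leads to our main result.

**Theorem 3 (Minimax rate).** *There is $\gamma\in(0,1]$, depending only on $c$, such that the following hold in both models.*

1. *Let $\rho\ge1$, $d\ge2$ and $n\le N\le\max\{\gamma D,\rho n\}$. Then, with constants depending only on $c$ and $\rho$,*
$$
\mathcal R\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{D}{n\sqrt{n_*}}\Big\}.
$$
2. *If $n=o(D^{2/3})$ and $N=o(D)$, then for every test of $\beta=1$ against $\beta\le1-(1-c)/4$, the two worst-case error probabilities sum to at least $1-o(1)$.*

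The gap between the clean and noisy problems has a simple explanation. The leading statistic of the unlabeled sample determines only the product $t_0t_1$. This is enough when $t_1=1$ is known. Otherwise a second equation is needed, and the theorem shows that the unlabeled sample cannot supply one more accurately than the labeled sample does.

**Corollary 1 (Prior and posterior).** *Consider the Gaussian model with $N=n$, and let $\varepsilon$ be smaller than a constant depending on $c$.*

1. *The sample size needed for $\mathcal R\le\varepsilon$ is of order $d^{4/3}\varepsilon^{-2/3}+\varepsilon^{-2}$.*
2. *For fixed $\varepsilon$ and $d\to\infty$, the sample size needed to estimate the posterior with expected $L^1(\mu)$ error at most $\varepsilon$ is of order $d^2$.*

## 7 Related work

Identifiability of the class prior through irreducibility goes back to Blanchard et al. (2010) and Scott et al. (2013). Rates are known under anchor set and kernel separability conditions (Scott, 2015; Ramaswamy et al., 2016), and for a given classifier with a nearly pure top bin (Garg et al., 2021). These methods work by finding a set or function that isolates the positives, whereas our estimators succeed where Theorem 1 shows that no such set can be learned. For Gaussian mixtures, moment equations date to Pearson (1894), and the usual density estimation bounds scale with $d^2$ (Ashtiani et al., 2018). Hardt and Price (2015) obtain a logarithmic dependence on $d$ for entrywise accuracy, but a constant separation in total variation may be spread over entries of size $1/d$.

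The closest work on the class prior is that of Hirose et al. (2026), who use conditionally independent views as in co-training (Blum and Mitchell, 1998). Equation 2 is their moment equation for a particular choice of test functions. They fix the test functions and prove asymptotic normality, while we learn the test functions and determine the dependence on dimension. The closest work in spirit estimates explained variance or classification error from fewer samples than dimensions (Dicker, 2014; Kong and Valiant, 2018). Products of independent estimates are standard there, and a term $d/n^{3/2}$ appears in the bounds of Kong and Valiant. The exponent $2/3$ is also familiar from closeness testing (Chan et al., 2014).

Our lower bound adapts the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). The $\chi^2$ form of the less noisy order is due to Makur and Polyanskiy (2018), and its tensorization is used by Polyanskiy and Wu. Their comparison with an erasure channel rules out reconstruction. It does not suffice here, because a single unerased input can distinguish our two hypotheses. The new steps are the comparison with noisy queries and the identification of the examples that carry information about the prior. The change of measure in the proof of Theorem 1 is standard; see Bassily et al. (2018).

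## 8 Conclusion

In both models, the class prior is polynomially cheaper to estimate than a useful ranking is to learn. Noise in the positives leaves the rate unchanged when the two samples are comparable in size. It removes the benefit of further unlabeled data up to a small multiple of $D$. The results depend on the model assumptions, and we have not evaluated the estimators empirically. The exact rate remains open when $N$ is much larger than both $n$ and $\gamma D$, a range in which the unlabeled sample alone can begin to reveal the components.

# Appendix

We use the following standard facts.

- **(F1)** A polynomial $f$ of degree at most $k$ in a Gaussian vector satisfies $\|f\|_{L^r}\le(r-1)^{k/2}\|f\|_{L^2}$ for $r\ge2$ (Janson, 1997, Chapter 5).
- **(F2)** The variance of a function of independent variables is at most the sum of its expected conditional variances given all variables but one. This is the Efron–Stein inequality.
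- **(F3)** Take $m\ge Cd$ draws from a centered isotropic law on $\mathbb R^d$ with bounded sub-Gaussian norm. Their second moment matrix is within $1/4$ of $I$ in operator norm, except with probability $2e^{-m/C}$ (Vershynin, 2018, Theorem 4.6.1).
- **(F4)** A $1$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^m$ deviates from its mean by more than $x$ with probability at most $2e^{-mx^2/C}$ (Vershynin, 2018, Theorem 5.1.4).
- **(F5)** Over a class of sets of VC dimension $V$, the expected uniform error of the empirical measure of $m$ draws is at most $C\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23).

Throughout, $\xi=(1-c)/2$.

## A Identifiability proofs

**Proof of Lemma 1.**

**Statement 1:** The views are independent under $P_{t_0}$ and $P_{t_1}$, so $t_0$ and $t_1$ are roots of $\Phi$. By Equation 2, $\Phi$ is a quadratic with leading coefficient $-\|g'\|^2\|g''\|^2$.

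**Statement 2:** The measures $P_{t_0}$ and $P_{t_1}$ are Gaussian, so $\Phi$, $k_3$ and $k_4$ vanish at $t_0$ and $t_1$.

Now let the pair be standardized. Each component has weight at least $c/2$ in $P_{1/2}$, so
$$
\Sigma_y+m_ym_y^\top\preceq CI,\qquad y=0,1.\tag{4}
$$
We claim that $\Delta:=\|g\|+\|H\|\gtrsim1$. Indeed,
$$
m_1-m_0=\frac g{\beta-\alpha},\qquad \Sigma_1-\Sigma_0=\frac H{\beta-\alpha}-(m_1m_1^\top-m_0m_0^\top),
$$
and both have norm $\lesssim\Delta$. If $\Delta$ is below a small constant, the lower bound on the covariance of $P_{1/2}$ gives $\Sigma_0\succeq I/4$. Then $\mathrm{KL}(\mu_1\|\mu_0)\lesssim\Delta^2$, and Pinsker's inequality gives $c\lesssim\Delta$. This proves the claim.

Let $c_1\in(0,1)$ be a small constant.

*Case $\|g\|\le c_1\|H\|$.* The claim gives $\|H\|\asymp\Lambda$. Put $\psi(t)=(u_t^\top Hu_t)^2$. Since $u_t=u_0+tg$ is bounded for $|t|\le1/c$, we have $|\psi''(t)|\lesssim\|g\|^2\|H\|^2$ there. Hence, for $c_1$ small enough,
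$$
\Phi''(t)=-2\|H\|^4-4\operatorname{tr}H^4+2\psi''(t)\le-\|H\|^4 .
$$
The remainder formula for linear interpolation at $t_0,t_1$ now gives $|\Phi(t)|\ge\frac12\|H\|^4|t-t_0||t-t_1|$.

*Case $\|g\|>c_1\|H\|$.* Now $\Lambda\lesssim1$, and $\|g\|\ge c_2$ for a constant $c_2>0$. Take $\delta_0=c_2/4$, so that $w\cdot g\ge\|\hat g\|-\delta_0\ge c_2/2$. Define
$$
A=w\cdot(m_1-m_0),\quad B=w^\top(\Sigma_1-\Sigma_0)w,\quad a=\alpha+t(\beta-\alpha),\quad v=a(1-a),\quad r=1-2a .
$$
All five are bounded, and $A\ge c_2/2$. Up to a quadratic in $\zeta$, the cumulant generating function of $w\cdot X$ under $P_t$ is $\log(1-a+ae^{A\zeta+B\zeta^2/2})$. Expanding at $\zeta=0$ gives
$$
k_3=vA(3B+rA^2),\qquad k_4=v\big(3B^2+6rA^2B+(1-6v)A^4\big).
$$
Using $r^2=1-4v$, we obtain
$$
(3B+5rA^2)\,k_3-3A\,k_4=2v(1-v)A^5 .
$$
Since $v\le1/4$ for every real $a$, it follows that
$$
|k_3|+|k_4|\gtrsim|v|=(\beta-\alpha)^2|t-t_0||t-t_1|.\qquad\blacksquare
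$$

## B Proofs for the univariate transform

For $x=(x',x'')\in\mathbb R^p\times\mathbb R^p$, put $b_\theta(x)=\theta\cdot(x'+x'')$ in the two-view model and $b_\theta(x)=x'^\top\theta x''$ in the Gaussian model.

**Lemma B.1.** *The integer $\ell$ can be chosen so that the following holds. If $\|\theta_0\|,\|\theta_1\|\le1/4$ and $\|\theta_1-\theta_0\|\ge1/180$, then $(\Gamma_{\theta_0},\Gamma_{\theta_1})$ belongs to the model, is mutually irreducible, and has total variation distance at least $1-\xi/100$.*

**Proof.** Let $v$ be the direction of $\theta_1-\theta_0$. Under $G_{\theta_0}$ and $G_{\theta_1}$, the statistic $b_v$ has variance at most $2$, and its two means differ by at least $1/180$. Averaging over the $\ell$ copies and applying Chebyshev's inequality gives the total variation bound for large $\ell$. Note that $1-\xi/100\ge\max\{c,0.99\}$. In the two-view model the class means in each view are at distance at least $\sqrt\ell/180$, which exceeds $c$ for large $\ell$.

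In the two-view model the log-likelihood ratio is a nonconstant affine function. In the Gaussian model $\Sigma_1-\Sigma_0$ is nonzero and has trace zero, so it is indefinite. Inversion reverses the semidefinite order, so $\Sigma_0^{-1}-\Sigma_1^{-1}$ is indefinite too. In both cases the log-likelihood ratio is continuous and unbounded above and below, which gives mutual irreducibility. $\blacksquare$

**Proof of Theorem 1.** Let $\theta$ be uniform on the sphere of radius $1/4$, and set $\mu_1=\Gamma_\theta$ and $\mu_0=\Gamma_{-\theta}$. Lemma B.1 applies to this pair.

*Fixed scores and sets.* For $\|\theta\|\le1/4$, let $Z$ be the derivative of the log-density of $\Gamma_\theta$ along a unit direction in $\theta$. Under $\Gamma_\theta$, it is a centered polynomial of degree at most two with bounded variance. By (F1), $\mathbb Ee^{|Z|/C}\le e$.

For a fixed set $B$ of positive Lebesgue measure, put $h_B(\theta)=\log(e/\Gamma_\theta(B))$. Jensen's inequality gives $\mathbb E[\,|Z|\mid B\,]\le Ch_B(\theta)$. The directional derivative of $h_B$ is $-\mathbb E[Z\mid B]$, so $\|\nabla h_B\|\le Ch_B$. Consequently $h_B(\theta)\asymp h_B(0)$ on the ball, and
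$$
F_B(\theta)=\frac{h_B(-\theta)-h_B(\theta)}{h_B(0)}
$$
is odd and $C$-Lipschitz.

For a fixed score $\tau$, put
$$
F_\tau(\theta)=\mathrm{AUC}(\tau)-\tfrac12=\tfrac12\,\mathbb E\operatorname{sign}\big(\tau(X_1)-\tau(X_0)\big),\qquad (X_1,X_0)\sim\Gamma_\theta\otimes\Gamma_{-\theta}.
$$
This function is odd, and it is $C$-Lipschitz because $\mathbb E|Z|\lesssim1$. Odd functions have mean zero on the sphere. By (F4), each $F_B$ and $F_\tau$ exceeds $x$ in absolute value with probability at most $2e^{-Dx^2/C}$.

*Learned scores and sets.* Let $\mathcal E$ be the event that $|F_\tau(\theta)|>x$ for the returned score, or that $|F_B(\theta)|>x$ for some returned set of positive measure. If the data were independent of $\theta$, then $\mathcal E$ would have probability at most $p_0=2(e^N+1)e^{-Dx^2/C}$.

The true classes are independent of $\theta$. The mutual information $\mathcal I$ between $\theta$ and everything the procedure sees is therefore at most $(n+N)\sup_\theta\mathrm{KL}(\Gamma_\theta\|\Gamma_0)\lesssim N$. Data processing applied to the indicator of $\mathcal E$ gives
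$$
\mathbb P(\mathcal E)\log(1/p_0)\le\mathcal I+\log2 .
$$
Taking $x$ to be a large multiple of $\sqrt{N/D}$ makes $\mathbb P(\mathcal E)\le0.01$. Some fixed $\theta$ then satisfies the same bound.

**Statement 1:** This holds outside $\mathcal E$ by definition.

**Statement 2:** Both $\mu(B)$ and $\nu(B)$ lie between $\mu_0(B)$ and $\mu_1(B)$. Outside $\mathcal E$, therefore,
$$
\Big|\log\frac{\nu(B)}{\mu(B)}\Big|\le h_B(0)\,|F_B(\theta)|\lesssim x\log\frac e{\mu(B)}.\qquad\blacksquare
$$

## C Analysis of the algorithms

**Proof of Theorem 2.** Put $\eta=n^{-1/2}+\sqrt D/n$ and $\eta_*=\eta+D/(n\sqrt{n_*})$. The errors are bounded, so we may assume that $\eta$ is below a small constant. Equation 1 is Lipschitz on $[-1/c,0]\times[1,1/c]$, so it suffices to treat $\hat t_0$ and $\hat t_1$.

We use the following observation. Suppose $R$ vanishes at $t_0$ and $t_1$, and $R(t)\ge\lambda|t-t_0||t-t_1|$ for $|t|\le1/c$. Then $R(\hat t_y)\le2\sup|\hat R-R|$ and $|\hat t_y-t_{1-y}|\ge1$. Hence
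$$
|\hat t_y-t_y|\le\frac2\lambda\sup_{|t|\le1/c}|\hat R(t)-R(t)|.\tag{5}
$$
The functions $\Phi,k_3,k_4$ and their estimates are polynomials in $t$ of degree at most four. The supremum of such a polynomial is controlled by its values at five fixed points. It is thus enough to bound expected errors at each fixed $t$.

**Gaussian model.** Here $d/n\le\eta$, so $n$ is at least a large multiple of $d$.

*Standardization.* Work in coordinates where $P_{1/2}$ is centered and isotropic. This changes the output of Step 1 only by an orthogonal map. Equation 4 holds in these coordinates, so $P_{1/2}$ has bounded sub-Gaussian norm. By (F3) and Markov's inequality, except with probability $\lesssim d/n$, the empirical second moment matrix is within $1/4$ of $I$ and the empirical mean has squared norm at most $1/4$. The empirical covariance then lies between $I/2$ and $5I/4$, and the transformed pair is standardized.

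The exceptional event contributes $\lesssim\eta$ to the risk. We condition on blocks $0$ outside this event, and all moments below refer to the transformed pair.

*Moment bounds.* Let $W$ be a fixed matrix. By Equation 4, $X^\top WX$ has variance $\lesssim\|W\|^2$ within each class. Its two class means differ by $|\langle W,H\rangle|/(\beta-\alpha)$. By (F1), under both $\mu$ and $\nu$,
$$
\big\|X^\top WX-\mathbb EX^\top WX\big\|_{L^4}\lesssim\Lambda\|W\|.\tag{6}
$$
Equation 4 and the Cauchy–Schwarz inequality also give $\mathbb E[\|X\|^2XX^\top]\preceq CdI$. Thus, if $Z$ is one of the matrices $\hat H_b$ or $\hat M_t^b$,
$$
\operatorname{Var}\langle Z,W\rangle\lesssim\frac{\Lambda^2\|W\|^2}n,\qquad \mathbb EZ^2\preceq CI,\qquad \mathbb E\|\hat H_b\|^2\lesssim\Lambda^2+\frac{d^2}n .\tag{7}
$$
The middle bound implies that $\mathbb E\|ZW\|^2$ and $\mathbb E\|WZ\|^2$ are $\lesssim\mathbb E\|W\|^2$ whenever $W$ is independent of $Z$. Finally, $\operatorname{Cov}(\hat u^b_t)\preceq CI/n$ and $\mathbb E\|\hat u_t^b\|^2\lesssim1$.

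*Multilinear terms.* Consider
$$
\langle\hat H_1,\hat H_2\rangle,\qquad \operatorname{tr}(\hat H_1\hat M_t^3\hat H_2\hat M_t^4),\qquad (\hat u_t^3)^\top\hat H_1\hat u_t^4 .
$$
Each is unbiased, because its factors are independent.

In the first two, the coefficient of any one factor is a product of the others that includes some $\hat H_b$. By Equation 7, its expected squared norm is $\lesssim\Lambda^2+d^2/n$. By (F2), both variances are
$$
\lesssim\frac{\Lambda^2}n\Big(\Lambda^2+\frac{d^2}n\Big)\lesssim\Lambda^4\eta^2 .
$$
In the third, every coefficient has expected squared norm $\lesssim1$, so the variance is $\lesssim\Lambda^2/n$. Its mean is bounded.

An unbiased estimate $\hat x$ of $x$ with standard deviation $s$ satisfies $\mathbb E|\hat x^2-x^2|\le2|x|s+s^2$. It follows that
$$
\mathbb E\big|\langle\hat H_1,\hat H_2\rangle^2-\|H\|^4\big|+\mathbb E|\hat T(t)-T(t)|\lesssim\Lambda^4\eta.\tag{8}
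$$

*Paired covariances.* Let $\hat V$ be the paired covariance on a block of size $m$, and let $\mathcal C$ be the covariance operator of $XX^\top$ in that sample. By Equation 6, $\mathcal C$ has operator norm $\lesssim\Lambda^2$.

Given $\hat H_1$ and $\hat H_2$, the mean of $\hat V$ is $\langle\hat H_1,\mathcal C\hat H_2\rangle$. This has expectation $V=\langle H,\mathcal CH\rangle$, and its variance is $\lesssim\Lambda^8\eta^2$ by (F2) and Equation 7. By Equation 6 and Cauchy–Schwarz, the conditional variance of $\hat V$ is $\lesssim\Lambda^4\|\hat H_1\|^2\|\hat H_2\|^2/m$. Therefore
$$
\mathbb E|\hat V-V|\lesssim\Lambda^4\Big(\eta+\frac{1+d^2/n}{\sqrt m}\Big).\tag{9}
$$
We have $m\asymp N$ for $U$ and $m\asymp n$ for $L$. In the clean problem $\nu$ is Gaussian, so $V_L=T(1)$, and Equation 8 replaces Equation 9 for $L$. In both problems, $\mathbb E|\hat\Phi(t)-\Phi(t)|\lesssim\Lambda^4\eta_*$.

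*Cumulants.* The vector $w$ is independent of blocks $5$, and each fixed moment of $w\cdot X$ is bounded. The first four sample moments thus have errors $\lesssim n^{-1/2}$ in every fixed $L^r$. Cumulants are polynomials in these moments, so $\mathbb E|\hat k_j(t)-k_j(t)|\lesssim n^{-1/2}$ for $j=3,4$.

Altogether, $\mathbb E\sup|\hat R-R_w|\lesssim\Lambda^4\eta_*$. Markov's inequality gives $\mathbb P(\|\hat g-g\|>\delta_0)\lesssim d/n\le\eta$. Outside that event, Lemma 1 allows us to apply Equation 5 with $\lambda\asymp\Lambda^4$, which proves the bound.

**Two-view model.** Rescaling a view multiplies $\hat\Phi$ by a positive number and leaves the estimates unchanged. We may therefore assume $\|g'\|=\|g''\|=1$. Both norms were originally at least $c^2$, so the class covariances remain $\preceq CI$. The class means are now within $1/c$ of each other in each view, so $\mu$ and $\nu$ also have covariance $\preceq CI$. Hence
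$$
\operatorname{Cov}(\hat g_b)\preceq CI/n,\qquad \mathbb E\|\hat g_b\|^2\lesssim1+d/n .
$$

By (F2), each of $\hat g_1'\cdot\hat g_2'$ and $\hat g_1''\cdot\hat g_2''$ has mean $1$ and variance $\lesssim\eta^2$. By Cauchy–Schwarz, their product has expected error $\lesssim\eta$. In the same way, the conditional mean $\hat g_1'^\top\operatorname{Cov}(X',X'')\,\hat g_2''$ of a paired covariance is unbiased and has variance $\lesssim\eta^2$.

Given $\hat g_1$, $\hat g_2$ and the classes of the two points in a pair, the two factors of that pair's term are independent. The term therefore has conditional second moment $\lesssim\|\hat g_1\|^2\|\hat g_2\|^2$. This gives
$$
\mathbb E|\hat V-V|\lesssim\eta+\frac{1+d/n}{\sqrt m}.
$$
In the clean problem $V_L=0$ exactly. Thus $\mathbb E|\hat\Phi(t)-\Phi(t)|\lesssim\eta_*$ in both problems. Lemma 1 and Equation 5, with $R=|\Phi|$ and $\lambda=1$, complete the proof. $\blacksquare$

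## D Optimality proofs

**Proof of Lemma 2.** Let $q$ be a finitely supported measure on the inputs, and let $\delta\ll q$ be a signed measure. For a channel $\mathsf W$, define
$$
\chi_{\mathsf W}(\delta,q)=\int\frac{(\delta\mathsf W)^2}{q\mathsf W},
$$
where output measures are identified with their densities.

*One input.* We show that $\chi_{\mathsf G}(\delta,q)\le\chi_{\mathsf Q}(\delta,q)$. By homogeneity we may assume that $q$ is a probability measure. If $\delta$ has total mass $\lambda$, then replacing it by $\delta-\lambda q$ lowers both sides by $\lambda^2$. We may thus assume that $\delta$ has total mass zero. Put
$$
a_k=D_0^{-k/2}\Big\|\int z^{\otimes k}\,d\delta(z)\Big\|,\qquad k\ge1 .
$$

For the query channel, fix $k$ and $j_1,\dots,j_k$. Cauchy–Schwarz against the product of the signs shows that the sum of $(\delta\mathsf Q)^2/(q\mathsf Q)$ over the signs, computed with conditional probabilities, is at least $(\int z_{j_1}\cdots z_{j_k}\,d\delta)^2$. Averaging over $k$ and the coordinates gives
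$$
\chi_{\mathsf Q}(\delta,q)\ge\sum_{k\ge1}0.9\cdot10^{-k}a_k^2.\tag{10}
$$

For the Gaussian channel, let $\mathcal L_\theta=dG_\theta/dG_0\in L^2(G_0)$, and take all $L^r$ norms under $G_0$. In both models,
$$
\mathbb E_{G_\theta}\exp\big(\zeta\cdot X-\|\zeta\|^2/2\big)=\exp b_\theta(\zeta).
$$
This generating function identifies the Hermite expansion
$$
\mathcal L_\theta=\sum_{k\ge0}\frac{{:}b_\theta^k{:}}{k!},
$$
where the colons denote the Wick polynomial. The Wick polynomial of a coefficient tensor $W$ of order $j$ has $L^2$ norm at most $\sqrt{j!}\,\|W\|$ (Janson, 1997, Chapter 3).

Let $f=\int\mathcal L_\theta\,d\delta$. Its constant term vanishes. Its $k$th term has degree at most $2k$, and its $L^2$ norm is at most $60^{-k}a_k$ times $2^{k/2}/\sqrt{k!}$ in the two-view model, or times $\sqrt{(2k)!}/k!$ in the Gaussian model. Both factors are at most $2^k$. By (F1) and Cauchy–Schwarz,
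$$
\|f\|_{L^4}^2\le\Big(\sum_{k\ge1}10^{-k}a_k\Big)^2\le\sum_{k\ge1}50^{-k}a_k^2 .
$$

A Gaussian integral shows that $\mathbb E_{G_0}\mathcal L_\theta^{-2}$ equals $e^{6\|\theta\|^2}$ in the two-view model. In the Gaussian model it equals $\prod_j(1-s_j^2)^{3/2}(1-9s_j^2)^{-1/2}$, where $s_j$ are the singular values of $\theta$. Both are at most $4$, since $\|\theta\|\le1/120$. By Jensen's inequality, $\bar{\mathcal L}=\int\mathcal L_\theta\,dq$ satisfies $\|1/\bar{\mathcal L}\|_{L^2}\le2$. Therefore
$$
\chi_{\mathsf G}(\delta,q)=\mathbb E_{G_0}\frac{f^2}{\bar{\mathcal L}}\le\|f\|_{L^4}^2\,\|1/\bar{\mathcal L}\|_{L^2}\le2\sum_{k\ge1}50^{-k}a_k^2 .
$$
This is at most the right side of Equation 10, term by term.

*Several inputs.* Replace the channels one at a time. To replace channel $i$, fix the outputs of all other channels. Multiply $q$ and $\delta$ by the likelihood of those outputs, and sum over the other inputs. This gives measures $\tilde\delta\ll\tilde q$ on input $i$. Apply the one-input inequality to them, and integrate over the fixed outputs. Hence $\chi_{\mathsf G}\le\chi_{\mathsf Q}$ for any number of inputs.

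Finally, take $\delta=\pi-\pi'$ and $q=\pi+\pi'$, and use the standard inequalities
$$
2\,\mathrm{TV}^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}\le2\,\mathrm{Hel}^2(P,P').\qquad\blacksquare
$$

**The hypotheses.** For $s\in[1,1+\xi]$, set
$$
t_0=-\xi/s,\qquad t_1=\begin{cases}1&\text{in the clean problem},\\ s&\text{in the noisy problem},\end{cases}
$$
and define $\alpha(s),\beta(s)$ by Equation 1. Since $1\le t_1-t_0\le2-c\le1/c$, we have $\beta-\alpha\ge c$. The prior is $\xi/(\xi+s)$ in the clean problem and $\xi/(\xi+s^2)$ in the noisy one. In both,
$$
|\alpha(s)-\alpha(1)|\gtrsim s-1.\tag{11}
$$

Draw $\sigma$ uniformly from $\{\pm1\}^{D_0}$, and let $\mu_y=\Gamma_{\theta_y}$ with $\theta_y=t_y\sigma/(180\sqrt{D_0})$. By Lemma B.1, this is an irreducible pair in the model. Let $\mathbb P_s$ be the law of $(U,L)$, averaged over $\sigma$.

**Lemma D.1.** *There is $\gamma\in(0,1]$, depending only on $c$, such that for $n\le N\le\gamma D$,*
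$$
\mathrm{TV}^2(\mathbb P_s,\mathbb P_1)\lesssim(s-1)^2\Big(\frac ND+\frac{n^2n_*}{D^2}\Big).
$$

**Proof.** We take $\gamma$ small enough that $N\le\gamma D$ forces $d\ge4\ell$.

*Reduction to a random graph.* Let $Y_i$ be the class of example $i$, and put $y_i=t_{Y_i}/3\in[-\frac12,\frac12]$. Apart from padding, example $i$ is the output of $\ell$ copies of $\mathsf G$ with the common input $y_i\sigma$. By Lemma 2, it suffices to bound the squared Hellinger distance after every $\mathsf G$ is replaced by $\mathsf Q$.

Example $i$ then makes $K_i$ queries, where $K_i$ is a sum of $\ell$ geometric variables and $\mathbb E6^{K_i}\lesssim1$. Let $\mathcal G$ be the bipartite multigraph between examples and coordinates that has one edge for each query. Its law does not depend on $s$, and it is independent of the inputs. For an edge $e$, write $j(e)$ for its coordinate and $S_e$ for its sign.

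Given $\mathcal G$ and $\sigma$, the examples are independent. The signs on the set $E_i$ of edges at example $i$ have the following density with respect to uniform signs:
$$
f_{i,s}=\mathbb E_{y_i}\prod_{e\in E_i}\big(1+y_iS_e\sigma_{j(e)}\big)=\sum_{F\subseteq E_i}\mathbb E_s\big[y_i^{|F|}\big]\prod_{e\in F}S_e\sigma_{j(e)} .
$$

By Equation 1, $\mathbb E\,t_Y=0$ in $U$ and $\mathbb E\,t_Y=1$ in $L$, for every $s$. Since $(t_Y-t_0)(t_Y-t_1)=0$, we also have $\mathbb E\,t_Y^2=-t_0t_1$ in $U$. In the noisy problem this equals $\xi$ for every $s$. In the clean problem $t_Y=1$ throughout $L$. Hence the moments of $y_i$ of order less than $r_i$ do not depend on $s$, where $r_i$ is as follows.

| | $i\in U$ | $i\in L$ |
|---|---|---|
| Clean | $2$ | $\infty$ |
| Noisy | $3$ | $2$ |

*Pivotal examples.* Call a set $F$ of edges *admissible* if every coordinate has even degree in $F$ and no unlabeled example has degree one in $F$. Averaging $\prod_if_{i,s}$ over $\sigma$ shows that, given $\mathcal G$, the density of all the signs is
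$$
\sum_{F\text{ admissible}}\ \prod_i\mathbb E_s\big[y_i^{\deg_F(i)}\big]\prod_{e\in F}S_e.\tag{12}
$$
Call example $i$ *pivotal* if $\deg_F(i)\ge r_i$ for some admissible $F$. This property depends only on $\mathcal G$.

Expression 12 does not change if each non-pivotal example is generated with parameter $1$ in place of $s$. We make this change and then reveal $\sigma$, which cannot decrease the Hellinger distance. Given $\mathcal G$ and $\sigma$, the two laws are now product measures that differ only at pivotal examples.

We have $f_{i,s}\ge2^{-K_i}$ and $|\partial_sf_{i,s}|\lesssim(K_i+1)(3/2)^{K_i}$. Thus $\mathrm{Hel}^2(f_{i,s},f_{i,1})\lesssim(s-1)^25^{K_i}$. Squared Hellinger distance is subadditive over products, so
$$
\mathrm{TV}^2(\mathbb P_s,\mathbb P_1)\lesssim(s-1)^2\sum_i\mathbb E\big[5^{K_i}\mathbf 1\{i\text{ is pivotal}\}\big].\tag{13}
$$

*Structure around a pivotal example.* Fix $i$ with $r_i<\infty$, and let $\mathcal G'$ be $\mathcal G$ with example $i$ removed. We count a double edge as a cycle. If $i$ is pivotal, then one of the following holds.

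- **(a)** Two queries of $i$ land in the same component of $\mathcal G'$.
- **(b)** A query of $i$ lands in a component of $\mathcal G'$ that contains a cycle.
- **(c)** At least $r_i$ coordinates queried by $i$ are joined to labeled examples by vertex-disjoint paths in $\mathcal G'$.

To see this, suppose that (a) and (b) fail, and let $F$ be admissible with $\deg_F(i)\ge r_i$. Take an edge of $F$ at $i$, with coordinate $j$. Then $j$ has odd degree in $F\setminus E_i$, so the edges of $F$ inside the component of $j$ form a nonempty forest. This forest has a leaf other than $j$. The other coordinates of the component are not adjacent to $i$, so they have even degree in the forest. Unlabeled examples cannot have degree one. The leaf is therefore a labeled example. Different edges at $i$ lead to different components, which gives (c).

*Counting.* Let $\omega=\mathbb EK_i^3$, and reduce $\gamma$ so that $(n+N)\omega\le D_0/2$. For $1\le k\le3$, a given example has $k$ distinct edges to $k$ prescribed, possibly equal, coordinates with probability at most $\omega/D_0^k$. Different examples are independent.

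Consider a pattern with $e$ edges, $v$ coordinates that are not prescribed, and $h$ examples of degree at most three, of which $l$ are required to be labeled. Its expected number of copies in $\mathcal G'$ is at most
$$
(n\omega)^l\big((n+N)\omega\big)^{h-l}D_0^{\,v-e}\le2^{-h}\,D_0^{\,h+v-e}\,(2\omega n/D_0)^l .
$$
We apply this to three kinds of pattern.

- A path between two given distinct coordinates has $h+v-e=-1$. Summing over $h\ge1$, they are connected with probability at most $1/D_0$. Also, two queries coincide with probability $1/D_0$.
- If the component of a given coordinate has a cycle, it contains a simple path from that coordinate together with one more edge from the last vertex back to the path. There are at most $2h$ such shapes with $h$ examples, and each has $h+v-e=-1$. The probability is at most $\sum_h2h\,2^{-h}/D_0=4/D_0$.
- A path from a given coordinate to a labeled example has $h+v-e=0$. Summing over all lengths, $r$ given coordinates have disjoint paths of this kind with probability at most $(2\omega n/D_0)^r$.

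The queries of $i$ are independent of $\mathcal G'$. A union bound over them gives
$$
\mathbb P(i\text{ is pivotal}\mid K_i)\lesssim K_i^3\Big(\frac1D+\Big(\frac nD\Big)^{r_i}\Big).
$$
Since $\mathbb E[K_i^35^{K_i}]\lesssim1$, the sum in Equation 13 is at most a constant times
$$
\frac ND+\frac{Nn^2}{D^2}\quad\text{(clean)},\qquad\qquad \frac ND+\frac{n^3}{D^2}+\frac{Nn^3}{D^3}\quad\text{(noisy)}.
$$
The last term is at most $n^3/D^2$ because $N\le D$. $\blacksquare$

**Proof of Theorem 3.** Take $\gamma$ from Lemma D.1.

**Statement 1:** For the upper bound, we absorb the middle term of Theorem 2. If $N\le\gamma D$, then $\sqrt D/n\le D/(n\sqrt{n_*})$. If $N\le\rho n$, then $n_*\asymp n$, and $\sqrt D/n$ is the geometric mean of $n^{-1/2}$ and $Dn^{-3/2}$.

For the lower bound, first let $N\le\gamma D$. Choose $s-1$ to be a small constant multiple of $\min\{1,D/(n\sqrt{n_*})\}$. Lemma D.1 gives $\mathrm{TV}(\mathbb P_s,\mathbb P_1)\le1/2$. By Equation 11 and Le Cam's two-point bound,
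$$
\mathcal R\ge\tfrac12|\alpha(s)-\alpha(1)|\big(1-\mathrm{TV}(\mathbb P_s,\mathbb P_1)\big)\gtrsim\min\Big\{1,\frac D{n\sqrt{n_*}}\Big\}.
$$
This is the claimed rate, because $n^{-1/2}\le D/(n\sqrt{n_*})$ when $N\le D$.

In the remaining case $\gamma D<N\le\rho n$, the claimed rate is of order $N^{-1/2}$. Fix two identity-covariance Gaussians whose means are far apart in both views. Let $\beta=1$ and $\alpha\in[\xi/2,\xi]$. Even with the true classes revealed, the task is to estimate a Bernoulli parameter from $N$ draws. Hence $\mathcal R\gtrsim N^{-1/2}$.

**Statement 2:** Use the noisy hypotheses with $s=1$ and $s=1+\xi$. The first has $\beta=1$. The second has $1-\beta=\xi/(t_1-t_0)\ge\xi/2=(1-c)/4$. By Lemma D.1, the total variation distance between them tends to zero. $\blacksquare$

**Proof of Corollary 1.**

**Statement 1:** This is Statement 1 of Theorem 3 with $N=n$ and $D=d^2$.

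**Statement 2:** Write $\varphi(x)=\mathbb P(Y=1\mid X=x)$ for the posterior under $\mu$.

For the lower bound, take $\alpha=\xi$ and $\beta=1$. Given an estimate $\hat\varphi$, apply Theorem 1 to $\tau=\mathbf 1\{\hat\varphi>1/2\}$. If $n$ is below a small multiple of $d^2$, then $\mathrm{AUC}(\tau)\le0.6$ with probability at least $0.99$. On this event, a fresh example $(X,Y)$ satisfies
$$
2\,\mathbb E|\hat\varphi(X)-Y|\ge\mathbb P(\tau(X)\ne Y)\ge2\xi\big(1-\mathrm{AUC}(\tau)\big)\ge0.8\,\xi .
$$
The pair in Theorem 1 satisfies Lemma B.1, so
$$
\mathbb E|\varphi(X)-Y|\le2\,\mathbb E\min\{\varphi(X),1-\varphi(X)\}\le2\big(1-\mathrm{TV}(\mu_0,\mu_1)\big)\le\xi/50 .
$$
Thus $\int|\hat\varphi-\varphi|\,d\mu\ge\xi/3$ with probability at least $0.99$.

For the upper bound, let $n\ge d^2$ and use minimum distance estimation (Devroye and Lugosi, 2001). Let $\mathcal A$ be the class of sets on which a quadratic polynomial is positive. It has VC dimension $O(d^2)$, and the total variation distance between any two Gaussians is attained on it.

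Let $\hat P_t$ be the empirical version of $P_t$. By (F5) and Theorem 2,
$$
\mathbb E\sup_{B\in\mathcal A}|\hat P_{\hat t_y}(B)-\mu_y(B)|\lesssim d/\sqrt n .
$$
Choose a Gaussian $\tilde\mu_y$ that minimizes the distance to $\hat P_{\hat t_y}$ over $\mathcal A$, up to an additive $1/n$. The triangle inequality gives $\mathbb E\,\mathrm{TV}(\tilde\mu_y,\mu_y)\lesssim d/\sqrt n$.

Together with $\hat\alpha$, these Gaussians define a joint law of $(X,Y)$ whose expected total variation error is $\lesssim d/\sqrt n$. The $L^1(\mu)$ distance between the posteriors of two joint laws is at most twice their total variation distance. Hence $n=O(d^2/\varepsilon^2)$ examples suffice. $\blacksquare$
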